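\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\gain}{\operatorname{gain}}

\title{Predictable but Undecidable: Global EDF for Constrained-Deadline\\ Sporadic Tasks on Uniform Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-Job Priority schedulers are \emph{predictable} on heterogeneous multiprocessors: shorter executions never delay a job. We ask whether this reduces schedulability analysis to finitely many scenarios, and we show that it does not. There is a fixed (and very large) \emph{uniform} platform, with speeds as close to each other as desired, on which the global EDF schedulability of independent constrained-deadline sporadic tasks is \emph{undecidable}. Time is continuous. For real release times, the result holds under every tie-breaking rule, with the execution requirements as the only input. For integer parameters and release times, it holds when deadlines must be met under all tie-breaking orders.
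\end{abstract}

\section{Introduction}

A \emph{sporadic task} $(C,D,T)$ releases jobs at least $T$ time units apart. Each job needs at most $C$ units of execution within $D$ time units of its release. The deadline is \emph{constrained} if $D\le T$.

Multiprocessors are called \emph{identical} if all processors have the same speed, \emph{uniform} if each has its own speed, and \emph{unrelated} if the speed also depends on the job. We consider uniform platforms and we assume that
\begin{itemize}
\item jobs are independent, and each uses one processor at a time;
\item preemptions and migrations are free;
\item time is continuous: the scheduler reacts at the instant a job is released or completes.
\end{itemize}

A Fixed-Job Priority (FJP) scheduler gives each job one priority for its whole life. Earliest Deadline First (EDF) is the best-known example. Cucu-Grosjean and Goossens~\cite{CG} proved that FJP schedulers are predictable, even on unrelated platforms. Their motivation is that predictability allows a system to be validated on a finite number of worst-case scenarios. They also point out a flaw in the earlier proof of Ha and Liu~\cite{HL}: on a multiprocessor, the \emph{total demand} of the higher-priority jobs does not determine what they leave to the other jobs.

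These two remarks suggest a question. How much of the past can be stored in what the total demand leaves out? Is it always little enough for finitely many scenarios to suffice?

\paragraph*{Related work.} For sporadic tasks with integer parameters and release times on identical processors, exact tests explore a finite state space~\cite{BC,BM,GGL}. For real release times, Sun and Lipari~\cite{SL} show that a bounded interval suffices for constrained deadlines and task-level priorities on identical processors. On heterogeneous platforms, Cucu and Goossens~\cite{CG08} give exact tests for periodic tasks in discrete time. The tests we know for recurring tasks on uniform platforms in continuous time, such as~\cite{FGB,SKC}, are only sufficient. Undecidability is known for task automata~\cite{FKPY,KSY}, where a timed automaton controls the releases and can itself perform part of the computation. Sporadic tasks have no such control.

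We reduce from Rote's fixed-automaton version~\cite{Rote} of the emptiness problem for probabilistic automata. The idea of hiding a signed computation in the zero-sum part of a positive system goes back to Turakainen~\cite{Tur}. Computing with piecewise-linear gates is familiar from Siegelmann and Sontag~\cite{SS}.

\paragraph*{This research.} We first show that the total demand argument is valid exactly when the speeds form a geometric progression. We then show that a slight perturbation of such speeds lets an EDF schedule simulate a probabilistic automaton. Consequently, EDF schedulability of constrained-deadline sporadic tasks is undecidable on one fixed uniform platform (Theorem~\ref{th:main}). This holds although there are as many processors as tasks, only two periods, and only one task that can miss a deadline. With real release times, a task may have no worst-case scenario at all, and there is no computable analogue of the interval of~\cite{SL} (Corollary~\ref{cor}).

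\paragraph*{Organization.} Section~\ref{sec:model} gives the model, and Section~\ref{sec:demand} examines the total demand argument. Section~\ref{sec:constr} defines the platform and the tasks. Section~\ref{sec:runs} shows that certain release patterns simulate the automaton. Section~\ref{sec:undec} shows that no other pattern is worse, and proves the main result.

\section{Model and definitions}\label{sec:model}

A job is \emph{active} from its release to its completion. It is \emph{above} another job if it has higher priority.

\begin{definition}[Schedule]
A uniform platform has $m$ processors with speeds $1=v_0\ge v_1\ge\dots\ge v_{m-1}>0$. An active job with exactly $j$ active jobs above it runs at speed $v_j$ if $j<m$, and waits otherwise.
\end{definition}

This is the work-conserving rule of~\cite{CG}. Under EDF, an earlier deadline means a higher priority, and a \emph{tie-breaking rule} fixes an order among jobs with equal deadlines.

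\begin{definition}[Scenario]
A \emph{scenario} is a finite set of jobs that respects the minimum separations of the tasks. A task system is \emph{schedulable} if no deadline is missed in any scenario.
\end{definition}

By predictability~\cite{CG}, we may assume that every job executes for its full requirement $C$. We also need the following form of the availability lemma of~\cite{CG}.

\begin{lem}\label{lem:lead}
Consider two schedules, from time $t$ on, of the same jobs in the same priority order, all released by $t$. The \emph{lead} of a job is its remaining work in the second schedule minus its remaining work in the first. If all leads are nonnegative at $t$, then no lead decreases until its job completes in the first schedule. In particular, a job with lead $x$ at $t$ that is active in the first schedule completes there at least $x$ time units earlier than in the second.
\end{lem}
\begin{proof}
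We use induction on priority. The jobs above $J$ complete no later in the first schedule, so $J$ runs at least as fast there. The last claim holds because speeds are at most $1$.
\end{proof}

\section{The total demand argument}\label{sec:demand}

Let $G$ be a set of $h<m$ jobs that are released by the start of an interval $I$, complete by its end, and are above all other jobs active in $I$. Let $W$ be their total remaining work at the start of $I$, and let $j_G(t)$ be the number of them active at $t$. A job placed just below $G$ can receive $\int_I v_{j_G(t)}\,dt$ units of work.

\begin{lem}\label{lem:demand}
Let $q=v_1$ and $\eps=1-q$. If $v_j=q^j$ for all $j<h$, then
\begin{equation}\label{eq:demand}
\int_I q^{j_G(t)}\,dt=|I|-\eps W .
\end{equation}
Moreover, $\int_I v_{j_G(t)}\,dt$ depends only on $|I|$ and $W$, for all such $G$, if and only if $v_j=q^j$ for all $j<m$.
\end{lem}
\begin{proof}
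When $j$ jobs of $G$ are active, they are served at total rate $S_j=1+q+\dots+q^{j-1}$, and $q^j=1-\eps S_j$. Integrating gives~\eqref{eq:demand}, and hence the ``if'' part. Conversely, take $j$ jobs with demands $v_0,\dots,v_{j-1}$. They complete together after one time unit and cost the lower job $1-v_j$. A single job with the same total demand costs it $\eps(v_0+\dots+v_{j-1})$. Equality for all $j<m$ gives $v_j=q^j$.
\end{proof}

With geometric speeds, then, a batch of jobs passes only one number to the jobs below it. We shall keep that number constant and use a perturbation of the speeds to pass on the rest.

\section{The platform and the tasks}\label{sec:constr}

For $y\in\mathbb{R}^{28}$, let $\varphi(y)=y_1-\frac1{28}\sum_i y_i$. We write $x^+=\max(x,0)$.

\begin{theorem}[Rote~{\cite[Theorem 1(d)]{Rote}}, transposed]\label{th:rote}
There are two fixed column-stochastic matrices $M_0,M_1\in\mathbb{Q}^{28\times28}$ for which the following is undecidable. Given a rational probability vector $p$, is there a binary word $w_1\cdots w_t$ with $\varphi(M_{w_t}\cdots M_{w_1}p)>0$?
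\end{theorem}

We call such a $p$ \emph{accepting}. We allow the empty word; this does not affect undecidability, since one can query $M_0p$ and $M_1p$. Set
\[
\ell=201,\qquad L=\ell+3,\qquad Z=\ell L,\qquad n=100Z,\qquad m=2n+2 .
\]
Fix a rational $\beta\in(0,1/50]$. Let $\eps>0$ be a rational number that is small enough in terms of $n$ and $\beta$, and let $q=1-\eps$. All constants hidden in $O(\cdot)$ depend only on $n$ and $\beta$.

\paragraph*{Roles.} There will be tasks $B_1,\dots,B_n$, with the following roles.
\begin{itemize}
\item The tasks $B_c$ with $c\le70Z$ are \emph{spacers}.
\item For $1\le s\le\ell$, \emph{signal} $s$ is the task of index $c_s=81Z+\ell+(\ell-s)L$.
\item The remaining tasks are \emph{absorbers}.
\end{itemize}
Signal $1$ is the \emph{output}, and signals $2,\dots,29$ are the \emph{registers}. Signal $30$ is the \emph{reset switch} and signal $31$ is the \emph{letter switch}. The \emph{twin} of switch $s$ is the absorber of index $c_s+1$. The other signals form $85$ pairs $(s,s+1)$, $s=32,34,\dots,200$, in which $s$ is the \emph{gate} and $s+1$ its \emph{partner}. The first $57$ pairs are \emph{rectifying} and the last $28$ are \emph{clipping}.

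The \emph{nominal length} $f_c$ of $B_c$ is $4.5$ for a spacer and $5$ for an absorber. It is $4+s/1000$ for signal $s$, except that a gate has the nominal length of its partner.

\paragraph*{Wiring.} For $z\in\mathbb{R}^\ell$, put $y=(z_2,\dots,z_{29})$. The \emph{value} of the pair $(s,s+1)$ is $z_{s+1}$ if it is rectifying and $z_s$ if it is clipping. List the values of the rectifying pairs as $u,u'\in\mathbb{R}^{28}$ and $u^\circ\in\mathbb{R}$, and those of the clipping pairs as $u''\in\mathbb{R}^{28}$. We define two linear forms $\Lambda^1_s(z)$ and $\Lambda^0_s(z)$ for each signal $s$.
\begin{itemize}
\item For the gates of $u_i$, $u'_i$, $u^\circ$ and $u''_i$, the form $\Lambda^1_s$ is respectively
\[
y_i-z_{30},\qquad y_i-z_{30}-z_{31},\qquad \varphi(y),\qquad z_{30}.
\]
\item For the output, $\Lambda^0_1=u^\circ$. For the registers, $(\Lambda^0_2,\dots,\Lambda^0_{29})=M_0u'+M_1(u-u')+u''$.
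\item All other forms are zero.
\end{itemize}
Let $\nu_s=q^{c_s-2}$ for a rectifying gate and $\nu_s=q^{c_s-1}$ for any other signal. Write $[z_i]\Lambda$ for the coefficient of $z_i$ in $\Lambda$.

We need a rational polynomial $g(X)=\sum g_jX^j$ such that the coefficients of $K(X)=(1-X)(1-qX)g(X)^2$ satisfy, for every $s$,
\begin{equation}\label{eq:K}
\begin{aligned}
K_{2n+c_s+2-i}&=q\,\nu_s\,[z_i]\Lambda^1_s &&(1\le i\le31),\\
K_{2n+c_s-i}&=\nu_s\,[z_i]\Lambda^0_s &&(30\le i\le\ell),\qquad\qquad K_{2n+c_s+2}=0 .
\end{aligned}
\end{equation}
For each $s$ these subscripts form a block of $L$ consecutive integers, and the blocks partition $[281Z,282Z)$. Take $g=X^{140Z}(1+X^ZR)$ with $\deg R<Z$. Then $K_{281Z+t}$, for $0\le t<Z$, is the coefficient of $X^t$ in $2(1-X)(1-qX)R$. Since $(1-X)(1-qX)$ is invertible modulo $X^Z$, a suitable $R$ exists. Note that $g$ is supported in $[140Z,142Z)$ and $K$ in $[280Z,284Z]$.

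\paragraph*{Speeds.} Choose a rational $\theta>0$ with $\theta\max_j|g_j|\le\eps^5$; in particular $\theta<1$. Set
\[
v_j=q^j-\theta g_j\quad(j<2n),\qquad v_{2n}=q^{2n}-\eps^2,\qquad v_{2n+1}=q^{2n+1}-\beta .
\]
The platform does not depend on $p$. All speeds lie in $[1-2\beta,1]\subset[0.95,1]$, and $v_{2n}-v_{2n+1}\ge\beta$. Moreover,
\begin{equation}\label{eq:speeds}
v_j=1-j\eps-\beta\,\mathbf{1}_{j=2n+1}+O(\eps^2),\qquad 0.9\eps\le v_{j-1}-v_j\le1.1\eps\quad(1\le j\le2n).
\end{equation}
Hence, if $j,j^*\le2n$ and $j^*-j=N_1-N_2$ with $N_1,N_2\ge0$, then
\begin{equation}\label{eq:compare}
v_j-v_{j^*}\ge0.9\eps N_1-1.1\eps N_2 .
\end{equation}
For $1\le j\le2n$, let $\kappa_j=v_{j-1}-v_j-\eps q^{j-1}$. Then $\kappa_{2n}=\eps^2$. For $j<2n$ we have $\kappa_j=\theta(g_j-g_{j-1})$, which vanishes outside $[140Z,142Z]$.

\paragraph*{Tasks.} The $m$ tasks $(C,D,T)$ are
\[
n\text{ copies of }A=(9,10,10),\qquad B_c=(C_c,D_c,10),\qquad H=(v_{2n},13,20),\qquad V=(C_V,13,20).
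\]
Here $D_c=9+c/n$, except that a twin has the same relative deadline as its switch. Lemma~\ref{lem:ref} below will compute, from $p$, requirements $C_c=f_c+O(\eps)$ and $C_V=13-\beta+O(\eps)$.

\begin{lem}\label{lem:basic}
With such requirements, the following hold in every scenario and every EDF order.
\begin{enumerate}
\item[(a)] Each task has at most one active job at a time. All jobs, except possibly those of $V$, complete strictly before their deadlines.
\item[(b)] An $H$-job is never above an $A$- or $B$-job while both are active. The response times of $A$ and $B_c$ are $9+O(\eps)$ and $f_c+O(\eps)$.
\item[(c)] An $H$-job that is above a $V$-job released at $r$ completes by $r+1$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) As long as each task has at most one active job, every active job runs at speed at least $0.95$. Now $C/0.95<T$ for every task, and $C/0.95<D$ for every task but $V$.

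(b) An $H$-job released at $t$ completes before $t+1.1$. An $A$- or $B$-job released before then has its deadline before $t+13$. So such a job has at most $2n$ active jobs above it, and its speed is $1-O(\eps)$.

(c) The $H$-job is released by $r$. If it is active after $r$, it does not overlap any earlier $V$-job. It therefore has at most $2n$ active jobs above it, and its speed is at least its requirement $v_{2n}$.
\end{proof}

\section{Standard runs}\label{sec:runs}

A \emph{standard run} consists of the following jobs, which extend infinitely into the past.
\begin{center}
\begin{tabular}{llll}
jobs & release & nominal completion & deadline\\\hline
$n$ jobs of $A$, for each $k\le0$ & $10k$ & $10k+9$ & $10k+10$\\
a job of each $B_c$, for each $k\le-1$ & $10k+7$ & $10k+7+f_c$ & $10k+7+D_c$\\
$V_k$, for even $k\le0$ & $10k-3$ & $10k+10$ & $10k+10$\\
$H_k$, for even $k\le0$ & $10k-3$ & $10k-2$ & $10k+10$
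\end{tabular}
\end{center}
Let $\cB_k$ be the set of $B$-jobs of index $k$. Let $\cA_k$ be the set of $A$-jobs of index $k$, together with $V_k$ if $k$ is even and negative. The sets $\dots,\cA_{-2},\cB_{-2},\cA_{-1},\cB_{-1},\cA_0$ are the \emph{generations}. Their \emph{windows} are
\[
I(\cA_k)=[10k+8,10k+10],\qquad I(\cB_k)=[10k+10,10k+13].
\]
We write $W(G)$ for the total remaining work of generation $G$ at the start of its window.

Priorities follow EDF, with ties broken as follows. The job $H_k$ comes first among the jobs with its deadline. For $k<0$ it is followed by $V_k$ and then by the $A$-jobs, whereas $V_0$ comes last of all. In each $\cB_k$, a switch is either above its twin (\emph{off}) or below it (\emph{on}). A \emph{setting} turns on finitely many switches. The \emph{position} of a $B$-job is its rank in $\cB_k$; it equals its index, unless the job is a switch that is on or the twin of one.

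The \emph{capacity} of $V_0$ is $\int v_{j(t)}\,dt$, taken from its release to its deadline, where $j(t)$ counts the active jobs above it. Thus $V_0$ misses its deadline exactly when its capacity is less than $C_V$.

\begin{lem}\label{lem:ref}
From $p$ one can compute rational numbers $C_c=f_c+O(\eps)$ and $C_V=13-\beta+O(\eps)$ for which the standard run with all switches off has a schedule, called the \emph{reference}, with these properties.
\begin{enumerate}
\item[(a)] Apart from $\cA_0$ and $V_0$, it is periodic with period $20$. All completions are within $O(\eps)$ of nominal.
\item[(b)] For even $k$, the jobs of $\cB_k$ complete at their nominal times, except that the gate of $u''_i$ completes $\theta^2\eps p_i$ earlier.
\item[(c)] $V_0$ completes exactly at its deadline, and the other $V_k$ meet theirs.
\end{enumerate}
\end{lem}
\begin{proof}
Prescribe the completion times in (b), that of $V_0$, and the nominal ones for the $H_k$. Impose periodicity. Finitely many completion times $F_J$ remain unknown; let each range within $1/10$ of its nominal value. They determine the work $\omega(J)$ that each job receives between its release $r_J$ and $F_J$. This is a continuous piecewise-linear function of the unknowns, with rational coefficients.

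During $[10k-3,10k-2]$, for even $k$, all tasks are active. So $\omega(H_k)=v_{2n}$, as required. By~\eqref{eq:speeds}, $\omega(J)=F_J-r_J+O(\eps)$ for $A$- and $B$-jobs, and $\omega(J)=F_J-r_J-\beta+O(\eps)$ for $V$-jobs.

For each unknown we require $\omega(J)=\omega'(J)$, where $\omega'(J)$ is $9$ for an $A$-job, the work of the same task in the even generations for a $B$-job, and $\omega(V_0)$ for a $V$-job. The map $F_J\mapsto F_J-\omega(J)+\omega'(J)$ sends every point of the box to within $O(\eps)$ of its centre. By Brouwer's theorem it has a fixed point. The fixed points form a finite union of rational polyhedra, so a rational one can be computed. We take the resulting amounts of work as the requirements.

Finally, at corresponding times $V_k$ has no more active jobs above it than $V_0$ has. So it meets its deadline.
\end{proof}

The schedule for any other setting agrees with the reference above the first switch that is on, and is then determined job by job. By~\eqref{eq:speeds}, its completions are also within $O(\eps)$ of nominal. In particular, in each $\cB_k$ the signals complete first, in the order $1,\dots,\ell$ up to exchanges within pairs. The spacers follow, and then the absorbers. In each $\cA_k$ the $A$-jobs complete in priority order, before $V_k$.

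Given a setting, define $y^k\in\mathbb{R}^{28}$ and $o^k\in\mathbb{R}$ for odd $k\le-1$. Both are zero in the distant past, and
\begin{equation}\label{eq:rec}
o^{k+2}=\theta^4\varphi(y^k)^+,\qquad
y^{k+2}=\begin{cases}
\theta^4\eps p&\text{if the reset switch of $\cB_k$ is on,}\\
\theta^4M_1y^k&\text{if only its letter switch is on,}\\
\theta^4M_0y^k&\text{otherwise.}
\end{cases}
\end{equation}
Note that $y^k\in[0,\eps]^{28}$.

\begin{lem}\label{lem:sim}
Suppose that $o^k=0$ for all odd $k<-1$. Then every generation completes within its window, and the capacity of $V_0$ is $C_V-\eps^2o^{-1}$.
\end{lem}
\begin{proof}
We compare with the reference. The $i$-th \emph{displacement} $z_i$ of a generation is the time of its $i$-th completion minus the time of the $i$-th completion in the reference.

Suppose that a generation $G$ of $h$ jobs completes within its window and that $W(G)$ has its reference value. Consider a job that, throughout $I(G)$, is below $G$ and below $b$ other active jobs. Compared with the reference, it loses $\sum_i(v_{b+h-i}-v_{b+h+1-i})z_i$ units of work. By~\eqref{eq:demand}, $\sum_i\eps q^{h-i}z_i=0$. Hence the loss equals
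\begin{equation}\label{eq:loss}
\sum_i\kappa_{b+h+1-i}\,z_i .
\end{equation}
Outside the windows, the speeds do not depend on the displacements.

We prove by induction, up to $\cB_{-1}$, that each generation completes within its window, that $W$ has its reference value, and that the following hold.
\begin{itemize}
\item In $\cA_k$, only completions $40Z,\dots,43Z$ can be displaced.
\item In $\cB_k$, the spacers are not displaced. For $s=30,31$, we have $z_s=0$ if the switch is off and $z_s\ge3\eps$ if it is on.
\item In $\cB_k$ with $k$ even, $z_1=\dots=z_{29}=0$. With $k$ odd, $z_1=o^k$, $(z_2,\dots,z_{29})=y^k$, and $z_{32}=\dots=z_\ell=0$.
\end{itemize}
These claims hold in the distant past. Assume them up to $\cB_k$, where $k<-1$, and let $z$ be the displacements of $\cB_k$. Thus $z_1=0$. Let $\chi=1$ if $k$ is odd, so that $V_{k+1}\in\cA_{k+1}$, and let $\chi=0$ otherwise.

\emph{1. The job $V_{k+1}$, when $\chi=1$.} In $I(\cA_k)$ it has $b=n$, so the subscripts that matter in~\eqref{eq:loss} lie in $[157Z,160Z+1]$. In $I(\cB_k)$ it has $b=0$, so they are at most $n$. It loses nothing, and completes as in the reference.

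\emph{2. The $A$-jobs of $\cA_{k+1}$.} The $a$-th of them has $b=a-1+\chi$, so it loses $x_a=\sum_i\kappa_{n+a+\chi-i}z_i$. Absorbers have $i>70Z$, which gives subscripts at most $130Z$, so they contribute nothing. The subscript $2n$ occurs only with $z_1=0$. Therefore
\[
x_a=\Gamma_a-\Gamma_{a-1},\qquad\text{where}\quad\Gamma_a=\theta\sum_{i\le\ell}g_{n+a+\chi-i}\,z_i .
\]
Since $\Gamma_a=0$ unless $40Z\le a<43Z$, we get $\sum_ax_a=0$. So $W(\cA_{k+1})$ has its reference value.

Let $t_a$ be the time from the $(a-1)$-th completion to the $a$-th, with $t_1$ counted from the start of the window. At that start, the $a$-th job has remaining work $\sum_{a'\le a}q^{\chi+a-a'}t_{a'}$. The displacements $z'$ of $\cA_{k+1}$ therefore satisfy $q^\chi(z'_a-z'_{a-1})=x_a-qx_{a-1}$, with $z'_0=x_0=0$. Summing gives
\[
z'_a=q^{-\chi}(\Gamma_a-q\Gamma_{a-1}),
\]
which vanishes outside $[40Z,43Z]$.

\emph{3. The work of $\cB_{k+1}$.} By~\eqref{eq:loss}, the job in position $c$ loses
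\[
x'_c=\sum_a\kappa_{n+\chi+c-a}\,z'_a=\theta^2q^{-\chi}\sum_{i\le\ell}K_{2n+2\chi+c-i}\,z_i
\]
compared with the job in that position in the reference. Summed over $c=1,\dots,n$, the first expression telescopes to $\theta\sum_a(g_{2n+\chi-a}-g_{n+\chi-a})z'_a=0$. So $W(\cB_{k+1})$ has its reference value. For $c\le70Z$, the support of $K$ gives $x'_c=0$. By~\eqref{eq:K} and the induction hypothesis,
\[
x'_{c_s}=\theta^2\nu_s\Lambda^\chi_s(z)\quad\text{for all }s,\qquad x'_{c_s+1}=0\quad\text{for }s=30,31 .
\]

\emph{4. The completions of $\cB_{k+1}$.} Spacers lose nothing and have only spacers above them, so they are not displaced. When a signal completes, all jobs of $\cB_{k+1}$ above it are still active, except possibly its partner if it is a gate. Consequently:
\begin{itemize}
\item A partner, or a switch that is off, is not displaced.
\item A switch that is on runs one position lower for more than $3.9$ time units. By~\eqref{eq:speeds}, it is at least $3\eps$ late.
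\item The output and the registers complete at speed $\nu_s$, so they are displaced by $\theta^2\Lambda_s^\chi(z)$.
\item If $\chi=0$, the gates lose nothing and are not displaced.
\item If $\chi=1$, we use Lemma~\ref{lem:ref}(b). A rectifying gate that outlasts its partner runs at speed $\nu_s$ from then on. So the second completion of the pair is displaced by $\theta^2\Lambda^1_s(z)^+$. A clipping gate runs at speed $\nu_s$ until it or its partner completes. So the first completion of the pair $u''_i$ is displaced by $\theta^2\min(z_{30},\eps p_i)$.
\end{itemize}
For odd $k$, the pair values in $\cB_{k+1}$ are thus $u^\circ=\theta^2\varphi(y^k)^+$ and
\[
(u,u',u'')=\theta^2\cdot\begin{cases}
(0,0,\eps p)&\text{if the reset switch of $\cB_k$ is on,}\\
(y^k,0,0)&\text{if only its letter switch is on,}\\
(y^k,y^k,0)&\text{otherwise.}
\end{cases}
\]
Here we used $y^k\in[0,\eps]^{28}$. The next step of the induction applies $\theta^2\Lambda^0$ to these values, which gives exactly~\eqref{eq:rec}. This completes the induction.

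\emph{5. The job $V_0$.} It loses nothing in $I(\cA_{-1})$, as in step 1. In $I(\cB_{-1})$ it has $b=n$, so it loses $\sum_i\kappa_{2n+1-i}z_i=\kappa_{2n}z_1=\eps^2o^{-1}$. For $\cA_0$ we repeat step 2 with $\chi=0$; the subscript $2n$ does not occur, even for $i=1$. So $W(\cA_0)$ has its reference value, and $V_0$, which now has $b=0$, loses nothing in $I(\cA_0)$.
\end{proof}

\section{Undecidability}\label{sec:undec}

We first turn standard runs into finite scenarios.

\begin{lem}\label{lem:trunc}
Take a standard run as in Lemma~\ref{lem:sim}, in which $V_0$ has capacity $Q$, and let $\eta>0$. There is a scenario with integer release times and an EDF order in which $V_0$ has capacity less than $Q+\eta$. There is also such a scenario with real release times and pairwise distinct deadlines.
\end{lem}
\begin{proof}
For an odd $k<0$, delete all jobs above $\cA_k$. Completions remain within $O(\eps)$ of nominal, and the remaining $H$-jobs complete at the same times as before. Let $\xi_J$ be the absolute change in the completion time of an $A$-, $B$- or $V$-job $J$. Outside the first two generations kept, \eqref{eq:speeds} gives $0.95\,\xi_J\le1.1\eps\sum\xi_{J'}$. The sum is over the jobs $J'$ above $J$ in its own generation and the two preceding ones. For small $\eps$, the changes therefore decay geometrically along the generations. So the capacity of $V_0$ tends to $Q$ as $k\to-\infty$.

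For the last claim, delay the $i$-th job in priority order by $i\zeta$, with $\zeta>0$ small. Separations are respected, and the same order is now the only EDF order. For a fixed order, completion times are continuous in the release times, because every active job runs at a positive speed.
\end{proof}

\begin{lem}\label{lem:yes}
If $p$ is accepting, then a deadline is missed in scenarios of both kinds described in Lemma~\ref{lem:trunc}.
\end{lem}
\begin{proof}
Take a shortest accepted word. Turn on one reset switch in an odd generation, and spell the word with the letter switches of the following odd generations. Do this so that $y^{-3}$ is a positive multiple of $M_{w_t}\cdots M_{w_1}p$. By~\eqref{eq:rec} and minimality, $o^k=0$ for $k<-1$ and $o^{-1}>0$. Now apply Lemmas~\ref{lem:sim} and~\ref{lem:trunc}.
\end{proof}

The converse has to cover every release pattern that the tasks allow.

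\begin{lem}\label{lem:no}
If $p$ is not accepting, then every job completes strictly before its deadline, in every scenario with real release times and in every EDF order.
\end{lem}
\begin{proof}
Suppose not, and take the first job that completes at or after its deadline. By Lemma~\ref{lem:basic} it is a $V$-job; call it $V_0$, and let $r$ be its release time. Delete the jobs with later deadlines and give $V_0$ the lowest priority. The jobs that were above $V_0$ are unaffected. So its capacity is at most $C_V$, and all earlier $V$-jobs meet their deadlines. We call this the \emph{actual} schedule.

\emph{1. The last jobs are nearly standard.} Let $j(t)$ count the active jobs above $V_0$. Let $\Omega=\int_r^{r+13}j(t)\,dt$, and let $\mu$ be the time in $[r,r+13]$ during which $j(t)=2n+1$. By~\eqref{eq:speeds}, the capacity of $V_0$ is $13-\beta\mu-\eps\Omega+O(\eps^2)$. The same formula applied to the reference gives
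\[
C_V=13-\beta-\eps\Omega^*+O(\eps^2),\qquad\text{where}\quad\Omega^*=1+11n+\sum_cf_c .
\]
By Lemma~\ref{lem:basic}(c), the instants counted by $\mu$ lie in $[r,r+1]$. Hence $1-O(\eps)\le\mu\le1$ and $\Omega\ge\Omega^*-O(\eps)$. In particular, all tasks are active at some instant of $[r,r+O(\eps)]$. We now bound the contribution of each task to $\Omega$.
\begin{itemize}
\item $H$ contributes at most $1$.
\item The job of $B_c$ active at that instant has a release time $r_c\in[r-5-O(\eps),r+O(\eps)]$. Its predecessor completes before $r$. Its successor would have a deadline after $r+13$, so it is absent. Thus $B_c$ contributes at most $f_c-(r-r_c)^++O(\eps)$.
\item The last job of an $A$-task is released by $r+3$. The previous one is released at $r-7-x$ for some $x\ge0$, with $x=\infty$ if there is none. Earlier jobs complete before $r$. The task contributes at most $9+(2-x)^++O(\eps)$.
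\end{itemize}
Since $\Omega\ge\Omega^*-O(\eps)$, every $|r_c-r|$ and every $x$ is $O(\eps)$.

Choose the time origin so that $\max(r,r_1,\dots,r_n)=-3$, and put $\lambda=-3-r$. Then $0\le\lambda=O(\eps)$. Number the jobs of each task other than $H$ backwards from the last one, as in a standard run; this defines the generations of the actual schedule. The \emph{advance} $\adv(J)$ is the standard release time of $J$ minus its actual release time, or $\infty$ if $J$ is absent. Advances are nonnegative and do not decrease as we go back along a task. They are $O(\eps)$ in $\cA_{-1}$, $\cB_{-1}$ and $\cA_0$.

Let $\delta=1/(4n)$, and let $G_0$ be the last generation containing a job whose advance exceeds $\delta$. It exists because the scenario is finite, and it is $\cB_{-2}$ or earlier. Comparing deadlines shows that each generation after $G_0$ is below all earlier generations. It also shows that each $\cB_k$ after $G_0$ is ordered by index, except for exchanges of a switch with its twin.

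Let $*$ be the standard run with the same exchanges after $G_0$, and no others. Since $p$ is not accepting, \eqref{eq:rec} gives $o^k=0$ for all $k$. By Lemma~\ref{lem:sim}, $V_0$ has capacity $C_V$ in $*$. We match the $A$-jobs of a generation in the two schedules by priority.

\emph{2. Gains.} For a generation $G$ of index $k$, define
\[
\gain(G)=\min_b\int_{I(G)}\bigl(v_{b+j_G(t)}-v_{b+j^*_G(t)}\bigr)\,dt .
\]
Here $j_G$ and $j_G^*$ count the active jobs of $G$ in the two schedules. The integer $b$ ranges over $[0,n]$ if $k$ is odd and over $[0,n-1]$ if $k$ is even, so all subscripts are at most $2n$.

An actual job $J$ of $G$ completes by its nominal completion time minus $\adv(J)$, up to $O(\eps)$. For $V$-jobs this holds because they meet their deadlines. In $*$, every completion is within $O(\eps)$ of nominal, and nominal completions are at least $1$ after the start of the window. So~\eqref{eq:compare} gives
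\begin{equation}\label{eq:gain}
\gain(G)\ge-O(\eps^2)\quad\text{for every }G,\qquad\gain(G_0)\ge0.9\eps\delta-O(\eps^2)>0 .
\end{equation}

Call a generation after $G_0$ \emph{misordered} if it contains a $V$-job that is not above all of its $A$-jobs. Call it \emph{ahead} if each of its jobs $J$ completes more than $0.95\adv(J)$ earlier than in $*$. A generation that is ahead has positive gain. We prove the following by induction on the generations after $G_0$.
\begin{enumerate}
\item[(i)] If neither $G$ nor its predecessor is misordered, then $G$ is ahead.
\item[(ii)] If $\cA_k$ is misordered, then $\gain(\cB_k)>0$.
\end{enumerate}
Only generations $\cA_k$ with $k$ even can be misordered. By~\eqref{eq:gain}, (i) and (ii), every other generation from $G_0$ on then has positive gain.

\emph{3. Proof of (i).} Let $G^-$ be the predecessor of $G$. By induction, $\gain(G^-)>0$. At its standard release time, a job $J\in G$ has a lead of at least $0.95\adv(J)$ over $*$.

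Suppose that $J$ is an $A$- or $B$-job. By Lemma~\ref{lem:basic}(b), the $H$-jobs do not affect it. From its standard release to the start of $I(G^-)$, it runs at least as fast as in $*$, where all of $G^-$ is active. During $I(G^-)$, its lead grows by at least $\gain(G^-)$.

Suppose that $J=V_k$. During $[10k-3,10k-2]$ it has the lowest possible speed in $*$. Afterwards no $H$-job affects it, by Lemma~\ref{lem:basic}(c). During $[10k-2,10k+3]$, its lead grows by at least $\gain(\cA_{k-1})+\gain(\cB_{k-1})$. This sum is positive: by~\eqref{eq:gain} if $\cB_{k-1}=G_0$, and by induction otherwise.

So at the end of $I(G^-)$, every $J\in G$ has a lead greater than $0.95\adv(J)$. From then on, only jobs of $G$ affect $G$, and Lemma~\ref{lem:lead} gives (i).

\emph{4. Proof of (ii).} No job of $\cA_k$ completes before $10k+8$. The total work that $\cA_k$ receives by then is therefore the same as if $V_k$ were served before its $A$-jobs. In that case the argument of step 3 would apply. Hence $W(\cA_k)\le W^*(\cA_k)$.

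The highest $A$-job of $\cA_k$ is above $V_k$, whereas in $*$ it is below $V_k$. By~\eqref{eq:speeds} and $\gain(\cB_{k-1})>0$, it has a lead of at least $8\cdot0.9\eps$ at time $10k+8$. It then runs at speed $1$. Let $\tau$ be the time in $I(\cA_k)$ during which all $n+1$ jobs of $\cA_k$ are active. We have shown that $\tau\le\tau^*-7\eps$.

By~\eqref{eq:demand}, the work that the job in position $c$ of $\cB_k$ receives during $I(\cA_k)$ is, in either schedule,
\[
q^{c-1}\bigl(2-\eps W(\cA_k)\bigr)-\eps^2\tau\,\mathbf{1}_{c=n}+O(\eps^5).
\]
Before that window, it receives at least as much as in $*$. So $W(\cB_k)\le W^*(\cB_k)-7\eps^3+O(\eps^5)$. Since $k$ is even, the subscripts in $\gain(\cB_k)$ are less than $2n$. Using~\eqref{eq:demand} again,
\[
\gain(\cB_k)\ge q^{n}\eps\bigl(W^*(\cB_k)-W(\cB_k)\bigr)-O(\eps^5)\ge6\eps^4>0 .
\]

\emph{5. The contradiction.} By (i), the generations $\cA_{-1}$, $\cB_{-1}$ and $\cA_0$ are ahead. We compare the actual capacity of $V_0$, taken over $[-3-\lambda,10-\lambda]$, with its capacity $C_V$ in $*$, taken over $[-3,10]$.
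\begin{itemize}
\item On $[-3-\lambda,-3)$ some $B$-task is inactive, so $V_0$ receives at least $\lambda v_{2n}$.
\item On $[-3,-2]$ the speed in $*$ is the lowest one. By Lemma~\ref{lem:basic}(c), the actual speed is at least $v_{2n}$ from time $-2-\lambda$ on. So $V_0$ gains at least $\beta\lambda$.
\item On $[-2,10]$, let $\alpha$ be the sum of the advances in $\cA_0$. The sum of the advances in $\cA_{-1}$ is at least $\alpha$. The only jobs active in the actual schedule but not in $*$ are those of $\cA_0$ before time $0$, for a total time $\alpha$. Jobs of $\cA_{-1}\cup\cA_0$ are active only in $*$ for a total time greater than $1.9\alpha$. By~\eqref{eq:compare}, $V_0$ gains a positive amount.
\item Removing $[10-\lambda,10]$ costs at most $\lambda$.
\end{itemize}
Since $v_{2n}+\beta\ge1$, the actual capacity exceeds $C_V$. This is a contradiction.
\end{proof}

\begin{theorem}\label{th:main}
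For every rational $\beta\in(0,1/50]$ there is a uniform platform of $m=8\,200\,802$ processors, with rational speeds in $[1-2\beta,1]$, on which the following hold for global EDF in continuous time.
\begin{enumerate}
\item[(a)] There are $m$ fixed periods $T_i\in\{10,20\}$ and fixed deadlines $D_i\le T_i$ such that, for real release times and any tie-breaking rule, it is undecidable whether given rational requirements $C_1,\dots,C_m$ yield a schedulable sporadic task system.
\item[(b)] It is undecidable whether a given system of $m$ constrained-deadline sporadic tasks with integer parameters meets all deadlines for all integer release times and all tie-breaking orders.
\end{enumerate}
\end{theorem}
\begin{proof}
The platform, periods and deadlines of Section~\ref{sec:constr} do not depend on $p$, and Lemma~\ref{lem:ref} computes the requirements from $p$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the system is schedulable exactly when $p$ is not accepting, in both settings. For (a), we use the scenario with distinct deadlines. For (b), we use the one with integer release times, and multiply all times and requirements by a common denominator. Theorem~\ref{th:rote} concludes the proof.
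\end{proof}

We can now answer the question of the introduction.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{th:main}(a):
\begin{enumerate}
\item[(a)] there is a schedulable system in which no scenario attains the supremum of the response times of $V$;
\item[(b)] no finite set of finite release patterns gives an exact test for all execution requirements;
\item[(c)] no computable function of the requirements bounds the length of the shortest scenario with a deadline miss.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Some $p$ is not accepting. For this $p$, the response times of $V$ are less than $13$ by Lemma~\ref{lem:no}. They come arbitrarily close to $13$ by Lemma~\ref{lem:trunc}.

(b) In this system, every job of finitely many given patterns completes strictly before its deadline. By continuity, this remains true if $C_V$ is increased slightly. The new system is unschedulable, by Lemma~\ref{lem:trunc} and predictability.

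(c) A scenario of bounded length has boundedly many jobs, and hence boundedly many orders of priorities and of events. Whether such a scenario has a miss under some EDF order is therefore decidable by linear programming. A computable bound would then decide whether $p$ is accepting.
\end{proof}

\section{Conclusion}

Predictability identifies the worst execution times, but it does not bound how far back the relevant releases lie. We have shown that on uniform platforms, in continuous time, no computable bound exists for EDF. No terminating schedulability test for constrained-deadline sporadic tasks can be exact there, and this already happens for speeds arbitrarily close to identical.

We have not tried to minimize the number of processors. Our proof does not cover small platforms, implicit deadlines, exactly identical processors with real release times, or integer release times with one fixed tie-breaking rule. It also does not apply to schedulers that act only at clock ticks, whose state space is finite.

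\end{document}
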